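# Attainable Regret in Dynamic Pricing under a Parametric Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a monopolist who prices one or more products for a sequence of customers, whose choices follow a parametric model with an unknown parameter. For every smooth, identifiable model whose revenue has a quadratic peak, we determine which regrets can be attained. We show that the expected losses of any policy obey two explicit inequalities, each involving only two parameter values, and we present a policy that meets any target obeying them. It does so at all parameters and all horizons simultaneously, up to a $\log\log$ factor that cannot be replaced by a constant. For the minimax regret this factor disappears, and a linear feasibility problem gives its value within constant factors. For a single product and a convex parameter set, regret $\mathcal O(\log T)$ is attainable if and only if the optimal price is locally a Lipschitz function of the optimal revenue. We give a similar criterion for each rate $T^\alpha$, and show that every rational $\alpha\in(0,1/2]$ occurs.

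## 1. Introduction

A retailer who knows the form of the demand curve, but not its parameters, has to learn while selling. Broder and Rusmevichientong (2010) asked how much revenue this costs, and how experimentation should be traded against current revenue. They showed that regret $\mathcal O(\sqrt T)$ over $T$ customers is always attainable in their model, and that one particular family with an uninformative price requires this much. They also showed that $\mathcal O(\log T)$ suffices for one-parameter families of well-separated curves.

These results fix the two ends of a scale. They do not tell the retailer where a given family lies on it, or whether anything lies between the ends. Nor do they help a retailer who cares more about some parameter values, or some horizons, than about others. A full answer would describe every function of the parameter and the horizon that can serve as a regret guarantee.

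We give such a description. The $\sqrt T$ lower bound of Broder and Rusmevichientong rests on a comparison of two demand curves. We find that comparisons of two curves, once put in a sharp enough form, are essentially the only obstacles to pricing well. A single policy attains whatever they do not forbid.

### 1.1 The Model

There are $m$ products. In period $t$ the seller posts a price vector $P_t$ from a compact set $\mathcal P\subset\mathbb R_+^m$, and one customer either buys a product $i\in\{1,\dots,m\}$ or buys nothing ($i=0$). Given the past, the choice has probability vector
$$d(P_t;z)=(d_0(P_t;z),\dots,d_m(P_t;z)).$$
The function $d$ is known and continuous, and the unknown parameter $z$ lies in a compact set $\mathcal Z\subset\mathbb R^n$. We call $(\mathcal P,\mathcal Z,d)$ a *problem class*. The model of Broder and Rusmevichientong has $m=1$ and convex $\mathcal Z$.

The expected revenue is $r(p;z)=\sum_{i\ge1}p_id_i(p;z)$. We write $r^*(z)$ for its maximum over $\mathcal P$, $p^*(z)$ for the maximizer, and $\Delta(p;z)=r^*(z)-r(p;z)$. A policy $\psi$ chooses $P_t$ from the past choices, possibly using an independent random seed. Its regret and the minimax regret are
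$$\mathrm{Regret}(z,T,\psi)=\sum_{t=1}^T\mathbb E_z[\Delta(P_t;z)],\qquad V_T=\inf_\psi\sup_{z\in\mathcal Z}\mathrm{Regret}(z,T,\psi).$$
Norms are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 1.2 Literature Review

Rates of order $\sqrt T$ for pricing appear in Kleinberg and Leighton (2003), Broder and Rusmevichientong (2010), and Keskin and Zeevi (2014); see also den Boer and Zwart (2014). Harrison et al. (2012) obtain bounded regret for suitable pairs of demand curves. These works treat particular families or give sufficient conditions. We seek conditions that are both necessary and sufficient.

For general structured problems, Lai and Robbins (1985), Graves and Lai (1997), and Combes et al. (2017) identify the coefficient of $\log T$ at a fixed instance. That theory is asymptotic and is not uniform in the parameter. The decision-estimation coefficient (Foster et al., 2021, 2023; Chen et al., 2024) bounds the minimax regret in far greater generality than our model. However, its upper and lower bounds differ by logarithmic factors and an estimation term, so they do not decide whether the regret is $\mathcal O(\log T)$. Kirschner et al. (2020) classify finite linear partial monitoring games, also up to logarithms. The closest precedent for describing all attainable guarantees is Lattimore (2015), who characterizes the attainable worst-case regrets against each arm of a finite-armed bandit.

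Several of our tools come from statistics. Donoho and Liu (1991) showed that two-point subproblems determine minimax rates for a class of estimation problems. Our first inequality is a pricing version of the constrained risk inequality of Brown and Low (1996), and our estimator favors parameters with small target risk, in the spirit of Lepski (1990). The iterated logarithm in our bounds is the one found by Farrell (1964) in sequential testing. The added difficulty in pricing is that the seller's errors determine which data are collected, and the affordable amount of experimentation depends on the unknown parameter.

### 1.3 Contributions and Organization

Section 2 states our assumptions. In Section 3 we define *admissible* loss profiles by two pairwise inequalities. Every policy yields an admissible profile (Theorem 3.2). Conversely, every admissible profile is attained up to a $\log\log$ factor (Theorem 3.5), and nearly all of that factor is necessary (Proposition 3.8). Theorem 3.9 gives the minimax regret within constant factors, for every parameter set and every horizon.

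In Section 4 we specialize to one product. Theorem 4.1 gives necessary and sufficient conditions for regret $\mathcal O(\log T)$ and $\mathcal O(T^\alpha)$, in terms of the functions $p^*$ and $r^*$ alone. Corollary 4.5 lists the possible exact orders for analytic families, and Section 5 shows that all of them occur.

## 2. Assumptions and Examples

Throughout, we fix a constant $\kappa\ge1$ for which the following assumptions hold.

**Assumption 1 (Basic Assumptions).** We have $m\le\kappa$ and $\operatorname{diam}\mathcal P\le\kappa$. For all $p,p'\in\mathcal P$ and $u,z\in\mathcal Z$:

(a) $d_i(p;z)\ge1/\kappa$ for $0\le i\le m$.

(b) $\big\|[d(p;u)-d(p;z)]-[d(p';u)-d(p';z)]\big\|\le\kappa\|p-p'\|\,\|u-z\|$.

(c) $\kappa^{-1}\|p-p^*(z)\|^2\le\Delta(p;z)\le\kappa\|p-p^*(z)\|^2$.

**Assumption 2 (Exploration Prices).** There are at most $\kappa$ prices $\bar p_1,\bar p_2,\dots\in\mathcal P$ such that the vector $v(z)=(d(\bar p_1;z),d(\bar p_2;z),\dots)$ satisfies $\|u-z\|\le\kappa\|v(u)-v(z)\|$ for all $u,z\in\mathcal Z$.

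The lower bound in Assumption 1(c) is the one substantive addition to the conditions used by Broder and Rusmevichientong. It holds in both of their lower-bound examples.

**Example 2.1 (Smooth Families).** Let $\mathcal P$ and $\mathcal Z$ be convex, and let $d$ be positive and $C^2$. Then Assumptions 1(a) and 1(b) hold. By compactness, 1(c) holds if each $p^*(z)$ is unique and is a stationary point with negative definite Hessian. Also by compactness, Assumption 2 holds if finitely many prices identify $z$ with positive definite Fisher information. This covers linear, logit, and exponential demand when $\mathcal P$ contains the stationary prices.

**Example 2.2 (Restricted Parameter Sets).** Both assumptions pass to every closed subset of $\mathcal Z$, with the same $\kappa$. The results of Section 3 therefore hold uniformly over finite lists of candidate curves, and over any other prior restriction on the parameter.

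Three quantities describe an ordered pair $(u,z)$ of parameters:
$$\delta=\|p^*(u)-p^*(z)\|,\qquad a=\|d(p^*(u);u)-d(p^*(u);z)\|,\qquad B=\|u-z\|.$$
Roughly, $\delta^2$ is the cost per period of confusing the two. A seller who prices optimally for $u$ gains information $a^2$ per period about the alternative $z$. By experimenting, she can buy further information at the rate of $B^2$ per unit of regret. We write $a(u,z)$ when the order matters, and note that $a^2\le2$.

## 3. The General Case

In this section, constants depend only on $\kappa$. A *profile* is a sequence of Borel functions $\rho_t:\mathcal Z\to\mathbb R_+$, $t\ge1$. We think of $\rho_t(z)$ as the loss allowed in period $t$ under $z$, and put $R_T(z)=\sum_{t\le T}\rho_t(z)$.

**Definition 3.1.** A profile is *admissible* if, for all $t\ge1$ and all ordered pairs $(u,z)$,
$$\delta^2\le\rho_t(u)+\rho_t(z)\exp\big(ta^2+B^2R_t(u)\big),\tag{1}$$
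$$\delta^2\le\rho_t(u)e^{ta^2}+\rho_t(z)\exp\Big(B^2\sum_{s\le t}\rho_s(u)e^{sa^2}\Big).\tag{2}$$

### 3.1 A Lower Bound for the General Case

**Theorem 3.2 (Every Policy Yields an Admissible Profile).** *For every policy $\psi$ there is an admissible profile such that*
$$R_T(z)\le C\,\mathrm{Regret}(z,T,\psi)\qquad\text{for all }z\in\mathcal Z,\ T\ge1.$$

Inequality (1) is an asymmetric, period-by-period form of the tradeoff in Lemmas 3.3 and 3.4 of Broder and Rusmevichientong. A policy that prices well under $u$ must sometimes price badly under $z$, unless it has collected enough information to tell them apart.

Inequality (2) concerns conflicting evidence. Suppose that customers who see prices near $p^*(u)$ behave as under $z$, while those who see distant prices behave as under $u$. Such a history can occur under either parameter, and the seller's response to it is costly under one of them.

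To handle constants, call a profile *$K$-admissible* if, for all $t$, all $(u,z)$, and $\theta\in\{0,1\}$,
$$\frac{\delta^2}{K}\le\rho_t(u)e^{K\theta ta^2}+\rho_t(z)\exp\Big(K(1-\theta)ta^2+KB^2\sum_{s\le t}\rho_s(u)e^{K\theta sa^2}\Big).\tag{3}$$
Admissibility is the case $K=1$. The next two lemmas are proved in Appendix A.

**Lemma 3.3 (Two-Point Inequalities).** *For every policy, the profile $\rho_t(z)=\mathbb E_z\|P_t-p^*(z)\|^2$ is $K$-admissible with $K=\lceil128\kappa^3\rceil$.*

**Lemma 3.4 (Rescaling).** *If $K$ is a positive integer and $\rho$ is $K$-admissible, there is an admissible profile $\rho'$ with $R'_T(z)\le K^2e^{2K}R_T(z)$ for all $z$ and $T$.*

*Proof of Theorem 3.2.* By Assumption 1(c), the profile of Lemma 3.3 has $R_T(z)\le\kappa\,\mathrm{Regret}(z,T,\psi)$. Apply Lemma 3.4. □

### 3.2 A Matching Upper Bound

We now turn an admissible profile into a policy, called PROFILE-CYCLE. In each cycle the policy gives every parameter a score, which is its allowed loss multiplied by an exponential measure of its lack of fit. The policy prices for a parameter of nearly minimal score. This is least squares with the logarithm of the allowed loss as a penalty. The amount of exploration is governed by a budget $N$, which is doubled only when the current budget appears inadequate.

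Let $\lambda=144\kappa^4$ and $M=\lceil8\lambda\kappa^2\rceil$. The loss allowed in cycle $k$ is
$$w_k(z)=2^{1-k}\sum_{s\le2^k}s\rho_s(z).$$
Exchanging the order of summation gives
$$\sum_{k:\,2^k\le T}w_k(z)\le4R_T(z).\tag{4}$$

---

**Policy PROFILE-CYCLE$(\rho,N_0)$**

**Inputs:** An admissible profile $\rho$ and an initial budget $N_0\ge1$.

**State:** A level $j$, a budget $N=2^jN_0$, and an account $S$. On entering level $j$, set $S=0$ and offer each exploration price until it has been used $\lceil MN\log(j+3)\rceil$ times in total for exploration. Let $\bar V_j$ be the vector of choice frequencies in these periods.

**Initialization:** Enter level $0$. Then offer an arbitrary price $\Pi_0$ for $2M$ periods.

**Description:** In cycle $k=1,2,\dots$, let $\bar Y_k$ be the vector of choice frequencies in the $M2^k$ periods just spent at $\Pi_{k-1}$. At the current level, define
$$x_j(u)=\lambda N\|v(u)-\bar V_j\|^2,\qquad y_k(u)=\lambda2^k\|d(\Pi_{k-1};u)-\bar Y_k\|^2,$$
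and the score $\phi_k(u)=w_k(u)e^{x_j(u)+y_k(u)}$. Call $u\in\mathcal Z$ *eligible* if
$$2^k\|\Pi_{k-1}-p^*(u)\|^2\le8N,\qquad R_{2^k}(u)e^{x_j(u)}\le N,\qquad\phi_k(u)\le N.$$

- *Exploration Phase.* While $S>N$ or no parameter is eligible, enter the next level and recompute the scores.
- *Exploitation Phase.* Choose an eligible $u_k$ whose score is within $2^{-k}$ of the infimum over eligible parameters. Add $\phi_k(u_k)$ to $S$, and offer $\Pi_k=p^*(u_k)$ for $M2^{k+1}$ periods.

---

**Theorem 3.5 (Every Admissible Profile Is Attained).** *For every admissible profile, every $N_0\ge1$, and all $z\in\mathcal Z$ and $T\ge1$,*
$$\mathrm{Regret}(z,T,\text{PROFILE-CYCLE})\le C\big(N_0+R_T(z)\big)\log\Big(3+\log_2\Big(1+\frac{R_T(z)}{N_0}\Big)\Big).$$

With $N_0=1$, Theorems 3.2 and 3.5 describe all attainable regret functions, up to an additive constant and a factor of order $\log\log R_T(z)$.

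The proof shows that once the budget is of order $R_T(z)$, the true parameter stays eligible and the budget stops growing. The losses incurred before then are covered by a geometric sum of earlier budgets. We need two lemmas, both proved in Appendix B.

**Lemma 3.6 (Scores Bound Losses).** *At any level and in any cycle $k$, if $u$ is eligible, then for every $z\in\mathcal Z$,*
$$2^k\|p^*(u)-p^*(z)\|^2\le\phi_k(u)+3\phi_k(z).$$

For the second lemma, generate in advance an infinite i.i.d. sequence of responses to each exploration price. Then $x_j$ is defined even at levels that are never reached.

**Lemma 3.7 (The True Parameter Fits).** *Let $z$ be the true parameter and $\xi=\sup_je^{x_j(z)}$. Every exploration phase ends almost surely. Moreover, $\mathbb E_z[\xi^4]\le C$ and $\mathbb E_z[e^{4y_k(z)}]\le C$ for all $k$.*

*Proof of Theorem 3.5.* Only cycles with $2^k\le T$ can begin by time $T$, and all sums below run over these cycles. Define
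$$H=\kappa^2+\xi\Big(R_T(z)+\sum_kw_k(z)e^{y_k(z)}\Big).$$
At whichever levels the scores are evaluated, we have $R_{2^k}(z)e^{x_j(z)}\le H$ and $\sum_k\phi_k(z)\le H-1$. By (4), Lemma 3.7, and the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb E_z[H^2]\le C(1+R_T(z))^2.\tag{5}$$

We claim that $z$ is eligible in these cycles whenever $N\ge H$. Only the first condition needs checking. For $k=1$ its left side is at most $2\kappa^2\le8N$. For $k\ge2$, Lemma 3.6 applied in cycle $k-1$ gives
$$2^k\|\Pi_{k-1}-p^*(z)\|^2\le2\phi_{k-1}(u_{k-1})+6\phi_{k-1}(z)\le2N+6H\le8N.$$
This proves the claim. At a level with $N\ge H$, it follows that
$$S\le\sum_k\big(\phi_k(z)+2^{-k}\big)\le H\le N.$$
The policy therefore does not leave such a level, and the budget never exceeds $\bar N=\max\{N_0,2H\}$.

At each level the account ends at most at $2N$, because both its value before the last addition and that addition are at most $N$. Hence $\sum_k\phi_k(u_k)\le4\bar N$. By Lemma 3.6 and Assumption 1(c), the exploitation phases cost at most
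$$2M\kappa\sum_k2^k\|\Pi_k-p^*(z)\|^2\le2M\kappa(4\bar N+3H)\le C\bar N.$$
The periods at $\Pi_0$ cost at most $C$, and exploration costs at most $C\bar N\log(3+\log_2(\bar N/N_0))$.

Finally, write $\bar N=(N_0+R_T(z))U$. Then $\mathbb E_z[U^2]\le C$ by (5), and
$$\log\big(3+\log_2(\bar N/N_0)\big)\le\log\big(3+\log_2(1+R_T(z)/N_0)\big)+U.$$
Taking expectations completes the proof. □

The iterated logarithm cannot be removed. The following result is proved in Appendix C.

**Proposition 3.8 (The Iterated Logarithm Is Needed).** *There is a problem class satisfying Assumptions 1 and 2 with the following property. For arbitrarily large $T$, some finite subset of its parameter set carries an admissible profile with $R_T\le T$ for which every policy satisfies*
$$\max_z\frac{\mathrm{Regret}(z,T,\psi)}{1+R_T(z)}\ge c\,\frac{\log\log T}{\log\log\log T}.$$

### 3.3 The Minimax Regret

When all parameters share one budget, the iterated logarithm disappears and inequality (2) becomes unnecessary. Call $N\ge1$ *feasible at horizon $T$* if some profile satisfies, for all $u,z\in\mathcal Z$ and $t\le T$,
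$$\sum_{s\le T}\rho_s(z)\le N,\qquad\rho_t(u)+e^{ta^2+NB^2}\rho_t(z)\ge\delta^2.\tag{6}$$
For fixed $N$ these constraints are linear, and they weaken as $N$ grows. Let $\Lambda_T$ be the infimum of the feasible values of $N$.

**Theorem 3.9 (Minimax Regret within Constant Factors).** *For every problem class satisfying Assumptions 1 and 2 and every $T\ge1$,*
$$c\Lambda_T\le1+V_T\le C\Lambda_T,$$
*where $c$ and $C$ depend only on $\kappa$.*

For finite $\mathcal Z$, the order of the minimax regret and a policy attaining it can thus be found by bisection on $N$ and linear programming. The proof uses one further lemma, proved in Appendix D.

**Lemma 3.10.** *If $N$ is feasible at horizon $T$, there is an admissible profile with $R_T(z)\le CN$ for all $z$.*

*Proof of Theorem 3.9.* If a policy has worst-case regret $V$, then Theorem 3.2 and (1) show that $\max\{1,CV\}$ is feasible. Conversely, let $N$ be feasible. Applying Theorem 3.5 to the profile of Lemma 3.10, with $N_0=N$, gives $V_T\le CN$. □

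## 4. The Single-Product Case

We now solve (6) in the setting of Broder and Rusmevichientong. In this section, constants may depend on the problem class and on $\alpha$.

**Assumption 3 (One Product).** We have $m=1$, $\mathcal P$ is a nondegenerate interval, $\mathcal Z$ is convex, and $d$ is $C^2$ on a neighborhood of $\mathcal P\times\mathcal Z$.

**Theorem 4.1 (Criteria for Each Rate).** *Suppose that Assumptions 1–3 hold.*

*(a) $V_T=\mathcal O(\log T)$ if and only if there are $L,\eta>0$ such that*
$$|p^*(u)-p^*(z)|\le L|r^*(u)-r^*(z)|\qquad\text{whenever }\|u-z\|\le\eta.\tag{7}$$
*Moreover, $V_T=\Omega(\log T)$ unless $p^*$ is constant.*

*(b) For $\alpha\in(0,1/2]$, $V_T=\mathcal O(T^\alpha)$ if and only if there is $L>0$ such that, for all $u,z\in\mathcal Z$,*
$$|p^*(u)-p^*(z)|\le L\Big(|r^*(u)-r^*(z)|^{1-\alpha}+\|u-z\|^{(1-\alpha)/\alpha}\Big).\tag{8}$$

The intuition is that a seller who prices almost optimally learns one number at no cost, namely the optimal revenue. The regret is governed by how well that number determines the optimal price.

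To make this precise, define
$$F(u,z)=r(p^*(u);z)-r^*(u)=r^*(z)-r^*(u)-\Delta(p^*(u);z).\tag{9}$$
Since $p^*(u)\ge r^*(u)\ge(\max\mathcal P)/\kappa>0$, we have $a=\sqrt2\,|F(u,z)|/p^*(u)\asymp|F(u,z)|$.

The sum $\Delta(p^*(u);z)+\Delta(p^*(z);u)$ is at least $2\delta^2/\kappa$. It is also a mixed second difference of $r$, so it is at most $C\delta B$. Hence $\delta\le CB$, and the last term of (9) is at most $C\delta B$. It follows that
$$\mu:=\sqrt{a^2+\delta^2B^2}\asymp|r^*(u)-r^*(z)|+\delta B.\tag{10}$$

Put $\gamma=(1-\alpha)/\alpha$. A bound $\delta\le C(\delta B)^{1-\alpha}$ is equivalent to a bound $\delta\le CB^\gamma$. By (10), condition (8) is therefore equivalent to each of the following, required for all pairs:
$$\delta\le C\mu^{1-\alpha},\qquad\qquad\delta\le C(a^{1-\alpha}+B^\gamma).\tag{11}$$
Similarly, (7) is equivalent to a bound $\delta\le Ca$ for all pairs with sufficiently small $B$.

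### 4.1 Lower Bounds

The first bound uses a single pair of parameters. Let
$$W(T)=\sup_{u,z\in\mathcal Z}\frac{\delta^2}{1/T+\mu^2}.$$

**Lemma 4.2 (One Pair).** *For all $T\ge1$, $\Lambda_T\ge cW(T)$.*

*Proof.* Fix a pair and a feasible $N$. If $NB^2>1$, then $N>1/B^2\ge\delta^2/(1/T+\mu^2)$. Otherwise, sum (6) over $t\le\tau=\min\{T,\lfloor2/a^2\rfloor\}$ to obtain $\tau\delta^2\le(1+e^3)N$. The result follows because $\tau\ge1/(1/T+a^2)$. □

The second bound adds up contributions from many scales. It plays the role that van Trees' inequality plays for Broder and Rusmevichientong. Let $z(s)$, $0\le s\le\ell$, be a segment in $\mathcal Z$ parameterized by length, and put $f(s)=p^*(z(s))$ and $g(s)=r^*(z(s))$. The function $f$ is Lipschitz. By the envelope theorem, $g$ has a bounded Lipschitz derivative. These bounds are uniform over segments.

**Lemma 4.3 (One Segment).** *If $G>0$ and $|g'|\le G$ on $[0,\ell]$, then*
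$$\liminf_{T\to\infty}\frac{\Lambda_T}{\log T}\ge c\Big(\frac{f(\ell)-f(0)}{G\ell}\Big)^2,$$
*where $c$ does not depend on $G$ or on the segment.*

*Proof.* It suffices to consider feasible $N\le G^2\sqrt T$. For $\sqrt T\le t\le T$, let $h=1/(G\sqrt t)$ and consider the pair $(z(s),z(s+h))$. Here $NB^2\le1$, and (10) gives $a\le C(Gh+h^2)$. Thus $ta^2\le C$ once $T$ is large. Integrating (6) over $s\in[0,\ell-h]$ and using the Cauchy–Schwarz inequality,
$$C\int_0^\ell\rho_t(z(s))\,ds\ge\frac1\ell\Big(\int_{\ell-h}^\ell f-\int_0^hf\Big)^2=\frac{(f(\ell)-f(0))^2+o(1)}{G^2\ell t}.$$
Sum over $t$. The left sides total at most $C\ell N$, and $\sum1/t=\frac12\log T+\mathcal O(1)$. □

If $\Lambda_T=\mathcal O(\log T)$, Lemma 4.3 gives $|f'|\le L|g'|$ almost everywhere. This alone does not give (7), because $g$ may return to an earlier value while $f$ does not. Appendix E rules that out and proves the following.

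**Lemma 4.4.** *If $\Lambda_T=\mathcal O(\log T)$, then (7) holds.*

### 4.2 Matching Upper Bounds

By Theorem 3.9, an upper bound now requires only a solution of (6).

*Proof of Theorem 4.1.* (a) Necessity is Lemma 4.4, and the $\Omega(\log T)$ bound follows from Lemma 4.3.

For sufficiency, suppose that $\delta\le La$ whenever $B\le\eta$. Take $\rho_t=C_1/t$ with $C_1=\max\{L^2,\kappa^2\}$, and $N=(3C_1+\eta^{-2})\log T$ for $T\ge2$. The budget constraint holds. Pairs with $B\le\eta$ satisfy (6) because $e^{ta^2}\ge ta^2$. The remaining pairs satisfy it because $e^{NB^2}\ge T$.

(b) If $V_T=\mathcal O(T^\alpha)$, then $W(T)\le CT^\alpha$ by Lemma 4.2. For a pair with $\delta>0$, taking $T=\lceil\mu^{-2}\rceil$ gives $\delta^2\le C\mu^{2-2\alpha}$, which is (11).

Conversely, since $\alpha\gamma=1-\alpha$, condition (11) gives
$$\delta^2\le Ct^{\alpha-1}\big[(ta^2)^{1-\alpha}+(t^\alpha B^2)^\gamma\big]\le C_1t^{\alpha-1}\exp(ta^2+t^\alpha B^2)$$
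for some $C_1\ge1$. Hence $\rho_t=C_1t^{\alpha-1}$ and $N=C_1T^\alpha/\alpha$ satisfy (6). □

These rates do not require knowledge of $T$. It suffices to restart the policy on blocks of length $2^i$ in case (b), and of length $2^{2^i}$ in case (a).

**Corollary 4.5 (Exact Orders for Analytic Families).** *Suppose in addition that $\mathcal Z$ is semialgebraic and $d$ is real-analytic on a neighborhood of $\mathcal P\times\mathcal Z$. Then $V_T$ is zero, or $\Theta(\log T)$, or $\Theta(T^\alpha)$ for a rational $\alpha\in(0,1/2]$.*

*Proof.* If $p^*$ is constant, then $V_T=0$. Otherwise $W$ is positive and nondecreasing, and $\delta\le CB$ gives $W(T)\le C\sqrt T$.

We use the following result of van den Dries (1986). A positive function of a real variable $T$ that is first-order definable from polynomials and analytic functions restricted to compact boxes is asymptotic to $cT^\alpha$, with $c>0$ and $\alpha$ rational. The function $W$ is of this kind.

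If $\alpha>0$, then Lemma 4.2 and the proof of Theorem 4.1(b) give $V_T=\Theta(T^\alpha)$. If $\alpha=0$, then $\delta\le C\mu$ for all pairs. By (10), condition (7) holds, and $V_T=\Theta(\log T)$. □

## 5. Examples of the Rates

In this section $\mathcal P=[0.9,1.1]$, each coordinate of the parameter lies in $[0,\eta]$ for a small $\eta$, and the purchase probability is $r(p;z)/p$. In each example this probability decreases in $p$ and lies in $[0.4,0.6]$. The derivative of $z\mapsto(r(0.9;z),r(1.1;z))$ is injective at $z=0$, so Assumptions 1–3 hold for small $\eta$.

**Example 5.1 (Every Rational Exponent).** For integers $0\le i<j$, let
$$r(p;z)=\tfrac12+z^{j+1}-(1+z)(p-1-z^{i+1})^2.$$
We claim that $V_T=\Theta(T^\alpha)$ with $\alpha=(j-i)/(2j-i)$. These values exhaust the rationals in $(0,1/2]$.

Put $\nu=i/j$, $s=\max\{u,z\}$, and $D=|r^*(u)-r^*(z)|$. Then $\delta\asymp s^iB$ and $D\asymp s^jB$, so $\delta\asymp D^\nu B^{1-\nu}$. This is the geometric mean of $D^{1-\alpha}$ and $B^\gamma$ with weights $\nu(2-\nu)$ and $(1-\nu)^2$. Hence (8) holds.

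For the lower bound, take $s=T^{-(1-\alpha)/(2j)}$ and $B=T^{-\alpha/2}\le s$. Then $\delta^2\asymp T^{\alpha-1}$ and $\mu^2\asymp1/T$, so $W(T)\ge cT^\alpha$.

**Example 5.2 (An Uninformative Price Need Not Cost $\sqrt T$).** For an integer $i\ge0$, let
$$r(p;z)=\tfrac12+(1+z)\big[z^{2i+2}-(p-1-z^{i+1})^2\big].$$
All the demand curves meet at $p=1$, and this price is optimal for $z=0$. These are the features behind the $\sqrt T$ example of Broder and Rusmevichientong. The calculation of Example 5.1 applies with $j=2i+1$, and gives the exponents $(i+1)/(3i+2)=\frac12,\frac25,\frac38,\dots$

**Example 5.3 (Logarithmic Regret without Separation).** Let
$$r(p;z)=\tfrac12+z_1-(1+z_2)(p-1-z_1)^2.$$
No single price identifies both parameters. Nevertheless $p^*=r^*+\frac12$, so $V_T=\Theta(\log T)$.

## 6. Conclusion

For parametric choice models with a quadratic revenue peak, two pairwise inequalities determine the attainable regret functions up to an iterated logarithm, and the minimax regret up to a constant. For one product, the rate depends on how well the optimal revenue determines the optimal price. Several questions remain. Our constants are not sharp, and Theorem 3.5 and Proposition 3.8 differ by a triple logarithm. We also do not have a constant-factor characterization for flat revenue peaks, or a counterpart of (7) for several products.

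## A. Proofs from Section 3.1

### A.1 Proof of Lemma 3.3

Fix $u,z,t$, and $\theta\in\{0,1\}$. Define a hybrid choice model by
$$q(p)=\begin{cases}d(p;z)&\text{if }\theta=1\text{ and }\kappa B\|p-p^*(u)\|\le a,\\ d(p;u)&\text{otherwise.}\end{cases}$$
Assumption 1(b) gives $\|d(p;u)-d(p;z)\|\le a+\kappa B\|p-p^*(u)\|$. Therefore
$$\|q(p)-d(p;u)\|^2\le4\theta a^2,$$
$$\|q(p)-d(p;z)\|^2\le4(1-\theta)a^2+4\kappa^2B^2\|p-p^*(u)\|^2.$$

Let $Q$ be the law of the history when the policy faces $q$. Let $L_s^u$ and $L_s^z$ be the likelihood ratios of $Q$ with respect to $\Pr_u$ and $\Pr_z$ over the first $s$ periods. Put $X_s=\|P_s-p^*(u)\|^2$ and $c_0=4\kappa^3$.

For probability vectors $q$ and $d$ with $d_i\ge1/\kappa$,
$$\sum_i\frac{q_i^2}{d_i}=1+\sum_i\frac{(q_i-d_i)^2}{d_i}\le e^{\kappa\|q-d\|^2}.$$
Consequently, the two processes
$$L_s^ue^{-c_0\theta sa^2}\qquad\text{and}\qquad L_s^z\exp\Big(-c_0(1-\theta)sa^2-c_0B^2\sum_{i\le s}X_i\Big)\tag{12}$$
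are nonnegative $Q$-supermartingales starting at $1$. Let $E_1$ be the event that both stay at most $8$ through time $t$. The maximal inequality for nonnegative supermartingales gives $Q(E_1)\ge3/4$.

On $E_1$ we have $L_s^u\le8e^{c_0\theta sa^2}$. Changing measure at time $s$ gives
$$\mathbb E_Q[\mathbf 1_{E_1}X_s]\le8e^{c_0\theta sa^2}\rho_s(u).$$
Let $\tilde R=\sum_{s\le t}\rho_s(u)e^{c_0\theta sa^2}$. By Markov's inequality, the event $E_2=E_1\cap\{\sum_{s\le t}X_s\le32\tilde R\}$ has $Q(E_2)\ge1/2$. On this event,
$$L_t^z\le8\exp\big(c_0(1-\theta)ta^2+32c_0B^2\tilde R\big).$$

Now integrate the inequality $\delta^2\le2X_t+2\|P_t-p^*(z)\|^2$ over $E_2$ with respect to $Q$, and change measure in each term. This yields
$$\frac{\delta^2}2\le16\rho_t(u)e^{c_0\theta ta^2}+16\rho_t(z)\exp\big(c_0(1-\theta)ta^2+32c_0B^2\tilde R\big),$$
which implies (3) for $K\ge32c_0$. □

### A.2 Proof of Lemma 3.4

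Let $\rho'_t=Ke^{2K}\rho_{\lceil t/K\rceil}$. The bound on $R'_T$ is immediate. Fix $t$ and put $\tau=\lceil t/K\rceil$. Since $a^2\le2$, we have $K\tau a^2\le ta^2+2K$. Keeping only the terms $s=K(i-1)+1$ gives
$$\sum_{s\le t}\rho'_s(u)e^{\theta sa^2}\ge K\sum_{i\le\tau}\rho_i(u)e^{K\theta ia^2}.$$
Thus (3) for $\rho$ at time $\tau$ implies (1) and (2) for $\rho'$ at time $t$. □

## B. Proofs from Section 3.2

### B.1 Proof of Lemma 3.6

Write $t=2^k$, drop the subscripts $j$ and $k$, and let $h=x+y$. By convexity, $e^{sa^2}\le1+(s/t)e^{ta^2}$ for $s\le t$. Hence
$$\sum_{s\le t}\rho_s(u)e^{sa^2}\le R_t(u)+w(u)e^{ta^2}.$$
Multiply (1) and (2) at time $s$ by $2s/t$, and sum over $s\le t$. The weights total $t+1$, so
$$t\delta^2\le w(u)+w(z)\exp\big(ta^2+B^2R_t(u)\big),\tag{13}$$
$$t\delta^2\le w(u)e^{ta^2}+w(z)\exp\big(B^2R_t(u)+B^2w(u)e^{ta^2}\big).\tag{14}$$

We next bound the exponents in terms of the data. Assumption 2 and the triangle inequality give
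$$\lambda NB^2\le4\kappa^2\max\{x(u),x(z)\}.$$
In particular $2NB^2\le\max\{x(u),x(z)\}$. Since $xe^{-x/2}\le1$, it follows that
$$2NB^2e^{-x(u)/2}\le1+x(z).\tag{15}$$
Assumption 1(b) and the first eligibility condition give
$$ta^2\le2t\|d(\Pi_{k-1};u)-d(\Pi_{k-1};z)\|^2+16\kappa^2NB^2\le\frac{8+64\kappa^4}{\lambda}\max\{h(u),h(z)\}.$$
By the choice of $\lambda$, we obtain $ta^2\le\frac12\max\{h(u),h(z)\}$.

Suppose that $h(z)\ge h(u)$. By the second eligibility condition and (15), the exponent in (13) is at most
$$h(z)/2+NB^2e^{-x(u)}\le1+h(z).$$
Hence $t\delta^2\le\phi(u)+e\,\phi(z)$.

Suppose instead that $h(u)>h(z)$. Then $w(u)e^{ta^2}\le\phi(u)e^{-h(u)/2}$. By the last two eligibility conditions and (15), the exponent in (14) is at most
$$2NB^2e^{-x(u)/2}\le1+h(z).$$
Again $t\delta^2\le\phi(u)+e\,\phi(z)$. □

### B.2 Proof of Lemma 3.7

The vector $\bar V_j$ has at most $2\kappa^2$ coordinates. Hoeffding's inequality in each coordinate and the choice of $M$ give
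$$\Pr_z\{x_j(z)>b\}\le4\kappa^2(j+3)^{-8b}.$$
For $b\ge1$, the sum over $j\ge0$ is at most $Ce^{-8b}$. Thus $\mathbb E_z[\xi^4]\le C$.

In particular, $\xi$ is almost surely finite. In any given cycle, $z$ is therefore eligible at all sufficiently high levels, so the exploration phase ends. Finally, Hoeffding's inequality, applied conditionally on the history up to the choice of $\Pi_{k-1}$, gives $\Pr_z\{y_k(z)>b\}\le4\kappa^2e^{-8b}$. This proves the last claim. □

## C. Proof of Proposition 3.8

We adapt Farrell's lower bound, using disjoint events as in Chen and Li (2015). Let $m=1$, $\mathcal P=[0.9,1.1]$, $\mathcal Z=[0,0.01]^2$, and
$$r(p;z)=\tfrac12+2z_1(p-1)-(1+z_2)(p-1)^2.$$
Assumptions 1 and 2 hold, with exploration prices $0.9$ and $1.1$. For a large integer $J$, put $A=\log J$, $\delta=J^{-J}$, and $T=J^{5J}$. Then $A\asymp\log\log T$.

Consider the parameters $z=(\delta,0)$ and $u_j=(0,J^{-j})$ for $1\le j\le J$. We have $p^*(u_j)=1$, $p^*(z)=1+\delta$, $a(u_j,z)=0$, and $J^{-2j}\le\|u_j-z\|^2\le2J^{-2j}$. For $t\le T$, let
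$$\rho_t(u_j)=\frac1T+\mathbf 1_{\{t=1\}}J^{2j}\log A,\qquad\rho_t(z)=\frac{\delta^2}A+\mathbf 1_{\{t=1\}}J^{2J}\log T,$$
and let $\rho_t=1$ for $t>T$.

The last exponential in each of (1) and (2) is at least $A$ for the pair $(u_j,z)$, and at least $T$ for the pair $(z,u_j)$. All other pairs have equal optimal prices, so the profile is admissible. For large $J$,
$$1+R_T(u_j)\le2J^{2j}\log A\le T,\qquad1+R_T(z)\le2T\delta^2/A\le T.$$

Let $\epsilon=1/(8c_0)$, with $c_0$ as in Appendix A. If $\mathrm{Regret}(u_j,T,\psi)>\epsilon AJ^{2j}$ for some $j$, we are done. Otherwise, put $X=\sum_{t\le T}(P_t-1)^2$. By Markov's inequality,
$$\Pr_{u_j}\{X\le2\epsilon AJ^{2j}\}\ge1/2\qquad\text{for every }j.$$
For any event $E\subset\{X\le b\}$ determined by the first $T$ periods, the Cauchy–Schwarz inequality and (12) with $\theta=0$ give
$$\Pr_{u_j}(E)^2\le\Pr_z(E)\,\mathbb E_{u_j}[L_T^z\mathbf 1_E]\le\Pr_z(E)\exp(2c_0J^{-2j}b).\tag{16}$$

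The events $E_j=\{J^{2j}<X\le2\epsilon AJ^{2j}\}$ are disjoint. If $\Pr_{u_j}(E_j)\ge1/4$ for every $j$, then (16) gives $\sum_j\Pr_z(E_j)\ge\sqrt J/16>1$, which is impossible. Hence $\Pr_{u_j}\{X\le J^{2j}\}\ge1/4$ for some $j$, and (16) gives $\Pr_z\{X\le J^{2J}\}\ge c$. On this last event,
$$\sum_{t\le T}(P_t-p^*(z))^2\ge T\delta^2/2-X\ge T\delta^2/4.$$
Therefore $\mathrm{Regret}(z,T,\psi)\ge cA(1+R_T(z))$. □

## D. Proof of Lemma 3.10

Let $\rho$ satisfy (6), and define $\bar\rho_t=2t^{-2}\sum_{s\le t}s\rho_s$ for $t\le T$. The weights total at least one, so $\bar\rho$ satisfies the pairwise constraints in (6). Moreover, $t^2\bar\rho_t$ is nondecreasing in $t$, and
$$t\bar\rho_t\le2N,\qquad\sum_{t\le T}\bar\rho_t\le4N.$$

Fix $t\le T$ and a pair $(u,z)$ with $\delta>0$, and let $D=ta^2+NB^2$. We claim that
$$\delta^2\le\bar\rho_t(z)+2\bar\rho_t(u)e^{13\kappa^4D}.\tag{17}$$
Let $\tau=\min\{t,\lceil4N/\delta^2\rceil\}$, so that $\tau\delta^2\le5\kappa^2N$. Assumption 1(b) gives $a(z,u)\le a+\kappa B\delta$, and hence $\tau a(z,u)^2+NB^2\le11\kappa^4D$. The constraint for the reversed pair at time $\tau$ therefore gives
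$$\delta^2\le\bar\rho_\tau(z)+\bar\rho_\tau(u)e^{11\kappa^4D}.$$
If $\tau=t$, this proves (17). Otherwise $\tau\ge4N/\delta^2$, so $\bar\rho_\tau(z)\le\delta^2/2$. The constraint for $(u,z)$ at time $t$ gives $t\delta^2\le4Ne^D$, and hence $t/\tau\le e^D$. Thus $\bar\rho_\tau(u)\le e^{2D}\bar\rho_t(u)$, and (17) follows.

Now let $\rho'_t=\bar\rho_t+N\mathbf 1_{\{t=1\}}$ for $t\le T$, and $\rho'_t=\kappa^2$ for $t>T$. We check (3) with $K=\lceil26\kappa^4\rceil$. It is trivial for $t>T$. For $t\le T$, the sum in its exponent is at least $N$, so the case $\theta=0$ follows from (6). The case $\theta=1$ follows from (6) if $ta^2\le NB^2$, and from (17) otherwise. Since $R'_T\le5N$, Lemma 3.4 completes the proof. □

## E. Proof of Lemma 4.4

Choose $A$ such that $N=A\log T$ is feasible for all $T\ge2$. Applying Lemma 4.3 to shrinking subsegments gives a constant $L$ such that, on every segment,
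$$|f'|\le L|g'|\quad\text{almost everywhere.}\tag{18}$$

*Step 1. If $F(u,z)=0$ and $B^2<1/A$, then $p^*(u)=p^*(z)$ and $r^*(u)=r^*(z)$.*

Here $a=0$. Summing (6) over $t$ gives $T\delta^2\le2A\,T^{AB^2}\log T$ for all $T\ge2$, so $\delta=0$. Equality of the optimal revenues then follows from (9).

*Step 2. On a sufficiently short segment, $g(0)=g(\ell)$ implies $f(0)=f(\ell)$.*

Suppose not. Pass to a shortest subsegment whose endpoints carry the same two values of $(f,g)$. Then no interior point has the same value of $(f,g)$ as either endpoint. By (18), the oscillation $\omega=\max g-\min g$ is positive.

Every subinterval of length $h$ contains a point at which $|g'|\le\omega/h$. Since $g'$ is Lipschitz, taking $h=\min\{\ell,\sqrt\omega\}$ gives
$$\max|g'|\le\omega/\ell+C\sqrt\omega.$$
Also $\omega\le C\ell$. By (18), the squared oscillation of $f$ is at most $C\ell\omega$. So if $\ell$ is below a fixed threshold, then $\Delta(p^*(u);z)<\omega/2$ for all $u,z$ on the segment, and Step 1 applies to all such pairs.

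Write $F(s,s')$ for $F(z(s),z(s'))$. By (9), $F(0,\ell)<0$. Some interior point $s_0$ has $|g(s_0)-g(0)|\ge\omega/2$, and there are two cases.

- If $g(s_0)>g(0)$, then $F(0,s_0)>0$. Hence $F(0,s)=0$ for some $s\in(s_0,\ell)$.
- If $g(s_0)<g(0)$, then $F(s_0,\ell)>0$. Hence $F(s,\ell)=0$ for some $s\in(0,s_0)$.

In either case, Step 1 shows that the interior point $s$ has the same value of $(f,g)$ as an endpoint. This is a contradiction.

*Step 3. On a sufficiently short segment, $|f(\ell)-f(0)|\le L|g(\ell)-g(0)|$.*

Orient the segment so that $g(0)\le g(\ell)$. By Step 2, we may shorten it so that $\ell$ is the first point at which $g$ takes its final value. The closed set
$$E=\Big\{s\in[0,\ell]:g(s)=\max_{[0,s]}g\Big\}$$
then contains $0$ and $\ell$, and $g'\ge0$ on $E\setminus\{0\}$.

Each component of $[0,\ell]\setminus E$ has equal values of $g$ at its two ends, and therefore equal values of $f$ by Step 2. Both $f'$ and $g'$ thus integrate to zero over every such component. Using (18),
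$$|f(\ell)-f(0)|=\Big|\int_Ef'\Big|\le L\int_Eg'=L\big(g(\ell)-g(0)\big).$$
Since $\mathcal Z$ is convex, this proves (7). □
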